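# The Price of Few Rounds in High-Dimensional User-level Locally Private Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic convex optimization with Lipschitz losses on the unit ball of $\mathbb R^d$ under user-level $\varepsilon$-local differential privacy, where $\varepsilon\le1$ and each of $n$ users holds $m$ samples. Put $N=n\varepsilon^2/d$ and $\eta=(Nm)^{-1/2}$. Under conditions on the smoothness and the parameters, Bassily and Sun (2023) obtained excess risk $\tilde O(\eta)$ with order $N$ rounds of interaction.

We show that no constant number of rounds attains this rate when $d\ge(Nm)^C$, for an absolute constant $C$. For every fixed $r$ and large $Nm$, every $r$-round protocol has worst-case excess risk $\Omega(\eta^{1-3^{-r}})$, even with unlimited local computation. If also $N\ge C'\log^2(2nm)$, the minimax risk is $\tilde\Theta(\eta^{1/2})$ for one round when $N\le m$, and $\tilde\Theta(\eta^{3/4})$ for two rounds when $N\le m^{1/3}$. When $n$ is polynomial in $m$ and $\log^3m\le N\le\log^{O(1)}m$, it takes $\Theta(\log\log m)$ rounds in these dimensions to come within polylogarithmic factors of the accuracy that each user has alone.

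## 1. Introduction

In user-level local differential privacy (LDP), each user randomizes everything she sends so as to protect her whole dataset. Bassily and Sun (2023) showed that stochastic convex optimization (SCO) in this model can gain a factor $\sqrt m$ from the $m$ samples of each user. Their rate is
$$\eta=\sqrt{\frac{d}{nm\varepsilon^2}}=\frac1{\sqrt{Nm}},\qquad N=\frac{n\varepsilon^2}{d},$$
and their accelerated gradient method uses order $N$ rounds.

One might expect far fewer rounds to suffice. Each user can reach excess risk $O(1/\sqrt m)$ on her own. Once $N$ is polylogarithmic, one round lets the server learn any vector on which the users agree, to inverse-polynomial accuracy. So we ask: *how far can the interaction be reduced without losing the factor $\sqrt m$?*

| Rounds | Lower bound | Upper bound |
|---|---|---|
| $1$ | $\eta^{1/2}$ | $\eta^{1/2}+m^{-1/2}$ |
| $2$ | $\eta^{3/4}$ | $\eta^{3/4}+m^{-1/2}$ |
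| fixed $r\ge3$ | $\eta^{1-3^{-r}}$ | $\eta^{1-2^{-r}}+m^{-1/2}$ |
| order $N$ (Bassily and Sun, under their conditions) | $\eta$ | $\eta$ |

*Table 1.* Excess risk up to logarithmic factors. Our lower bounds need $d\ge(Nm)^C$ and large $Nm$. Our upper bounds need $N\ge Cr\log^2(2nm)$.

**Our contributions:** We prove the first three rows of Table 1, with the lower bounds as the main result. The obstacle is that the users' solutions can all be good and yet far apart. Privately averaging them then needs noise that pushes the average out of the thin set of good solutions. We show that no other one-round strategy avoids this loss, and that further rounds shrink the gap in the exponent at most geometrically. For polylogarithmic $N$ and high dimension, the optimal risks with one and two rounds are about $m^{-1/4}$ and $m^{-3/8}$.

To our knowledge, earlier lower bounds for this problem do not distinguish between numbers of rounds. They give $\Omega(\eta)$, along with a floor for mean estimation that is exponentially small in $N$ (Bassily and Sun, 2023; Kent et al., 2024; Zhao et al., 2024).

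The closest lower bound on interaction is that of Dagan and Feldman (2020). For $m=1$ they show that one-round private SCO needs exponentially many users, which is stronger than our bound in that case. They leave multiple rounds open. Our main interest is in large $m$, at accuracies where every user can already solve the problem. Lower bounds for local oracles (Smith et al., 2017; Duchi et al., 2018), including the $\log\log$ bounds of the latter, do not cover users who optimize locally.

Several ingredients have precedents. Arjevani and Shamir (2015) use a matrix too large to communicate in a one-round lower bound, and Langberg et al. (2019) study chains of matrix–vector products over $\mathbb F_2$. Barnes et al. (2020) combine Fisher information under LDP with the van Trees inequality (Gill and Levit, 1995). Our uniform version of that inequality is inspired by the monitor argument of Bassily et al. (2016).

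## 2. Preliminaries

**Stochastic convex optimization.** Let $\Theta$ be the unit ball of $\mathbb R^d$. The loss $\ell(\cdot,z)$ is convex and $1$-Lipschitz, and $F(\theta)=\mathbb E_{Z\sim P}\ell(\theta,Z)$. User $i$ holds a dataset $Z_i$ of $m$ independent samples from $P$. For radius $R$ and Lipschitz constant $L$, all risks are multiplied by $RL$. We assume $\varepsilon\le1$ and $N\ge1$.

**Definition 2.1 ($r$-round user-level LDP).** Let $T_0$ be public randomness. In round $t\in[r]$, the users independently send messages $Y_{t,i}$ with densities $\mathcal R_{t,i}(\cdot\mid Z_i,T_{t-1})$. These are appended to $T_{t-1}$ to form $T_t$. The output $\hat\theta\in\Theta$ is a function of $T_r$. The protocol is $\varepsilon$-LDP if, for every $i$, $t$ and transcript, the function
$$L_{t,i}(z)=\prod_{\tau\le t}\mathcal R_{\tau,i}(Y_{\tau,i}\mid z,T_{\tau-1})$$
satisfies $L_{t,i}(z)\le e^\varepsilon L_{t,i}(z')$ for all datasets $z,z'$.

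A user may therefore speak in every round. Let $\mathrm{Risk}_r$ be the minimax value of $\mathbb EF(\hat\theta)-\min_\Theta F$ over such protocols and all $P$, for the worst loss.

**Additional notations.** We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. In particular, $|\nabla f|$ is the Euclidean norm of the array of all partial derivatives of $f$. The symbol $\lesssim$ hides absolute constants, and $\tilde O,\tilde\Theta$ hide powers of $\log(2nm)$.

**Theorem 2.2 (Matrix Bernstein; Tropp, 2012).** *Let $X_i$ be independent, mean-zero symmetric matrices of size at most $d$, with $\|X_i\|\le a$ and $\|\sum_i\mathbb EX_i^2\|\le v$. Then for $u>0$,*
$$\Pr\Big(\lambda_{\max}\big(\textstyle\sum_iX_i\big)\ge u\Big)\le d\exp\Big(-\frac{u^2/2}{v+au/3}\Big).$$

## 3. Our results and techniques

**Lower bound.** Define $b_0=0$, $b_1=1$, $b_2=3$, and $b_{k+1}=3b_k+1$ for $k\ge2$. Then $b_r+1\le3^r$ for all $r$, and $b_r+1=2^r$ for $r=1,2$.

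**Theorem 3.1.** *There is an absolute constant $C$ such that, if $d\ge(Nm)^C$ and $\eta^{-1/(b_r+1)}\ge(2r)^C$, then*
$$\mathrm{Risk}_r\ge(2r)^{-C}\,\eta^{\,1-1/(b_r+1)}.$$

The second hypothesis says exactly that the claimed bound is at least $\eta$.

**Upper bound.** This result needs neither smoothness nor high dimension.

**Theorem 3.2.** *There is an absolute constant $C$ such that, if $N\ge Cr\log^2(2nm)$, then*
$$\mathrm{Risk}_r\le4r\max\big\{\tilde\eta^{\,1-2^{-r}},\,m^{-1/2}\big\},\qquad\tilde\eta=C\sqrt r\,\log^2(2nm)\,\eta .$$
*Each user sends at most one bit.*

**Corollary 3.3.** *Let $C$ be a sufficiently large constant, and suppose $d\ge(Nm)^C$.*

1. *If $r\in\{1,2\}$ and $C\log^2(2nm)\le N\le m^{1/(2^r-1)}$, then $\mathrm{Risk}_r=\tilde\Theta(\eta^{1-2^{-r}})$.*
2. *Let $m\to\infty$ with $n\le m^{O(1)}$ and $\log^3m\le N\le\log^{O(1)}m$. For each constant $A\ge1$, the least $r$ with $\mathrm{Risk}_r\le(\log m)^A/\sqrt m$ is $\Theta(\log\log m)$.*

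*Proof.* In part 1, the upper limit on $N$ is equivalent to $\eta^{1-2^{-r}}\ge m^{-1/2}$, so the two theorems match. In part 2, the upper bound is Theorem 3.2 with $r=\lceil\log_2\log_2(Nm)\rceil$. For the lower bound, take $r=\lfloor\frac12\log_3\log m\rfloor$ in Theorem 3.1. Then $\eta^{-1/(b_r+1)}\ge\exp(\frac12\sqrt{\log m})$, which exceeds every fixed power of $\log m$. □

**Parameter requirements.** Bassily and Sun single out the range $d/\varepsilon^2<n<md/\varepsilon^2$, where their nonsmooth guarantee does not apply. Corollary 3.3 determines the high-dimensional one-round risk in this range, apart from a logarithmic margin at its lower end.

Theorem 3.1 extends to $\beta$-smooth losses at an additive cost of $1/(2\beta)$, by taking the Moreau envelope of our loss. It also extends to protocols in which each user speaks once through an $(\varepsilon,\delta)$-LDP randomizer with $\varepsilon\le1/2$. Such a randomizer is within total variation $\delta$ of a $2\varepsilon$-LDP one (Bassily and Sun, 2023, Lemma 3.5), so the theorem applies with $2\varepsilon$ at an additive cost of $2n\delta$.

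We have not optimized the exponent $C$. We do not determine the exact rate for $r\ge3$, or for $N$ above the limits in Corollary 3.3.

### 3.1. Our technique: round elimination via integration by parts

The hard instance hides Gaussian matrices $A_0,\dots,A_r$. A good output has blocks satisfying $\theta_0\gtrsim1$ and $\theta_{k+1}\approx A_k\theta_{\le k}$, with rapidly decreasing tolerances. There are $r+1$ relations and only $r$ rounds.

We argue backwards in time. Suppose $\hat\theta_{\le t+1}$ lies near a low-dimensional space determined by the hidden matrices and $T_t$. We show that $\hat\theta_{\le t}$ must then lie near the directions in which the first $t$ rounds measure $A_t$. Those directions are fixed *before* round $t$ is answered, so the same statement holds one round earlier. A separate argument shows that the first round cannot serve two relations.

The difficulty is that $\hat\theta$ is chosen after round $t$. We therefore need a van Trees inequality for the posterior at time $t$ that holds simultaneously for all candidate outputs. We obtain it by using the positive part of the violation, a matrix, as the test function.

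## 4. Private estimation along a chain of Gaussian matrices

In Sections 4 and 5, fix an $r$-round protocol and assume the hypotheses of Theorem 3.1.

### 4.1. The data

Let $D=\lfloor(d-1)/(r+1)\rfloor$, $d_k=1+kD$ and $\omega=\sqrt{d/D}\le2\sqrt r$. Split $\theta$ into $\theta_0\in\mathbb R$ and $\theta_1,\dots,\theta_{r+1}\in\mathbb R^D$, ignoring leftover coordinates. Write $\theta_{\le k}=(\theta_0,\dots,\theta_k)\in\mathbb R^{d_k}$.

The hidden parameter is $G=(G_0,\dots,G_r)$, where $G_k\in\mathbb R^{D\times d_k}$ and all entries are independent standard Gaussians. Put
$$A_k=G_k/\sqrt d,\qquad B_k=[-A_k\ \ I_D],\qquad\text{so that}\quad B_k\theta_{\le k+1}=\theta_{k+1}-A_k\theta_{\le k}.$$
Since $D+d_k\le d$, the standard Gaussian norm bound gives $\Pr(\|A_k\|>2)\le e^{-d/6}$.

Let $K=C_1r^6$ for a large absolute constant $C_1$. Set $\kappa=\eta^{1/(b_r+1)}$ and $\alpha=\kappa^{b_r}=\eta/\kappa$. For $0\le k\le r$, set
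$$s_k=\frac{\kappa^{b_k}}K,\qquad p_k=\frac1D\Big\lceil\frac{D\alpha^2}{K^6s_k^2}\Big\rceil,\qquad\Gamma_k=\frac{\sqrt{Nmp_k}}{s_k}.$$
For large $C$, the hypotheses give $\kappa\le K^{-2}$ and $D\alpha^2\ge K^4$. Hence $p_k\le1$ and
$$\frac{\alpha}{K^3}\le s_k\sqrt{p_k}\le\frac{\sqrt2\alpha}{K^3},\qquad Nmp_k\ge1,\qquad1\le\Gamma_k\le\frac{\sqrt2\,\kappa^{-2b_k-1}}K.\tag{1}$$

One sample from $P_G$ is $(U_k,\tilde A_k)_{k=0}^r$, where
$$\tilde A_k=U_k(G_k+s_kW_k)/\sqrt d .$$
Here $U_k$ is a uniformly random orthogonal projection of rank $p_kD$ in $\mathbb R^D$, and $W_k$ is a standard Gaussian matrix. All of these are independent and drawn afresh for each sample. Probabilities below include the draw of $G$.

### 4.2. Tame functions

Let $\Lambda=d^{c_0}$ for a small absolute constant $c_0$. A quantity is *negligible*, written $\mathrm{negl}$, if it is at most $\Lambda^{O(1)}d^{-\Omega(1)}$. All exponents hidden in this notation are absolute. In particular, they do not depend on $r$, $K$ or $c_0$.

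Only finitely many such exponents occur. We choose $c_0$ so that every negligible quantity below is at most $\Lambda^{-10}$. We then choose $C$ so that $d$ is sufficiently large and $\Lambda\ge Nm$. Since $Nm\ge K^8$, the numbers $r^4$, $1/s_r$ and $K^3/\alpha$ are at most $\Lambda$.

Let $\mathcal C=\{G:\max_k\|A_k\|\le3\}$ and $\chi(G)=\min\{1,(3-\max_k\|A_k\|)_+\}$. The cutoff $\chi$ is $1$-Lipschitz, vanishes outside $\mathcal C$, and equals $1$ except with negligible probability.

**All derivatives are taken in $G$, with the transcript held fixed.** A function $f(G,T)$ is *tame* if it is locally Lipschitz in $G$ and $|f|+|\nabla f|\le\Lambda^{O(1)}$ almost everywhere on $\mathcal C$, uniformly in $T$. It is *twice tame* if $f$ and $\nabla f$ are tame.

Both classes are closed under sums and matrix products. The matrices $A_k$ and $B_k$ need not be tame, but left multiplication by them preserves both classes. Indeed, their operator norms are bounded on $\mathcal C$, and $|(\nabla A_k)f|^2=(D/d)|f|^2$.

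For $f$ with values in $\mathbb R^D$, define $\partial_kf\in\mathbb R^{d_k}$ by
$$(\partial_kf)_j=\frac{\sqrt d}D\sum_{a=1}^D\frac{\partial f_a}{\partial G_k(a,j)}.$$
For matrices with $D$ rows, apply $\partial_k$ column by column. If $x$ does not depend on $G$, then
$$\partial_k(B_kx_{\le k+1})=-x_{\le k}.\tag2$$
Cauchy–Schwarz gives $|\partial_kf|\le\omega|\nabla f|$, and likewise shows that $\partial_k$ maps twice tame functions to tame ones. For tame $\Psi$ and $X$, it also gives, on $\mathcal C$,
$$|\partial_k(\Psi X)-(\partial_k\Psi)X|\le\frac{\sqrt d}D|\Psi|\,|\nabla X|\le\mathrm{negl}.\tag3$$

### 4.3. Three limits on what the transcript reveals

**Lemma 4.1 (All rounds).** *Let $f(G,T_r)\in\mathbb R^D$ be twice tame, $k\in[r]$ and $\rho\ge s_r$. With probability at least $1-\frac1{100r}-\mathrm{negl}$,*
$$|f|\le\rho\quad\Longrightarrow\quad|\partial_kf|\lesssim r^3\Gamma_k\rho .$$

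**Lemma 4.2 (The first $t$ rounds).** *For each $t\in[r]$ there is a twice tame $d_t\times d_t$ matrix $Q_t(G,T_{t-1})$, with $0\preceq Q_t\preceq I$, that has the following property. For every twice tame $\Psi(G,T_t)$ with $D$ rows, except with negligible probability,*
$$|(I-Q_t)(\partial_t\Psi)x|\le2\omega|\Psi x|+\mathrm{negl}\qquad\text{for all }|x|\le1 .$$

**Lemma 4.3 (The first round).** *Let $\mu=(0,A_0)\in\mathbb R^{d_1}$. For every twice tame $\Psi(G,T_1)$ with $D$ rows, with probability at least $0.99-\mathrm{negl}$,*
$$|\langle\mu,(\partial_1\Psi)x\rangle|\lesssim\omega\Gamma_0(|\Psi x|+s_1)\qquad\text{for all }|x|\le1 .$$

## 5. User-level LDP SCO with few rounds: lower bound

We derive the theorem from the three lemmas, whose proofs follow in Sections 5.1 and 5.2.

**Proof of Theorem 3.1:** Let $\gamma=2\alpha/K^3$ and
$$\ell(\theta,z)=-\gamma\theta_0+\frac1{8(r+1)}\sum_{k=0}^r\mathbb 1\{\|\tilde A_k\|\le3\}\,\big|U_k\theta_{k+1}-\tilde A_k\theta_{\le k}\big|.$$
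This loss is convex and $1$-Lipschitz on $\mathbb R^d$. Write $F_G$ for its risk under $P_G$. Suppose the protocol has expected excess risk at most $\gamma/8$ for every $G$. A contradiction proves the theorem, since $\gamma/8\ge(2r)^{-C}\alpha$.

*Step 1: a good output nearly solves the chain.* Define $v_0=1$ and $v_{k+1}=A_kv_{\le k}$. Then $\mathbb E|v|^2=(1+D/d)^{r+1}\le e$. At $v/|v|$, the $k$th norm in the loss has mean at most $s_k\sqrt{p_k}$. Jensen's inequality and (1) give
$$\mathbb E\min_\Theta F_G\le-\gamma e^{-1/2}+\sqrt2\gamma/16\le-\gamma/2 .$$

For a unit vector $u$, we have $\mathbb E|U_ku|^2=p_k$ and $\mathbb E|U_ku|^4\le3p_k^2$. Hölder's inequality gives $\mathbb E|U_ku|\ge\sqrt{p_k/3}$. Applying Jensen's inequality to $W_k$, we get for all $\theta\in\Theta$
$$F_G(\theta)\ge-\gamma\theta_0+\frac{\gamma}{56r}\sum_{k=0}^r\frac{|B_k\theta_{\le k+1}|}{s_k}-\zeta(G).$$
Here $\zeta(G)=\sum_k\mathbb E[(1+\|\tilde A_k\|)\mathbb 1\{\|\tilde A_k\|>3\}\mid G]$ accounts for the indicators. By the Gaussian norm bound, $\mathbb E\zeta\le\mathrm{negl}\le\gamma/8$.

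It follows that $\mathbb E\hat\theta_0\ge1/4$ and $\mathbb E\sum_k|B_k\hat\theta_{\le k+1}|/s_k\le42r$. By Markov's inequality, with probability at least $1/16$,
$$\hat\theta_0\ge\tfrac18\qquad\text{and}\qquad|B_k\hat\theta_{\le k+1}|\le700\,r s_k\quad(0\le k\le r).\tag4$$

*Step 2: splitting the residuals.* Take $Q_2,\dots,Q_r$ from Lemma 4.2. Let $Q_{r+1}$ be the orthogonal projection onto the span of $\hat\theta_{\le r+1}$. It has rank at most one and depends only on $T_r$, so it is twice tame. For $t\in[r]$ define
$$\Psi_t=B_tQ_{t+1},\qquad f_t=B_t(I-Q_{t+1})\hat\theta_{\le t+1}.$$
Both are twice tame. Moreover, $\Psi_t$ depends only on $(G,T_t)$, and $f_r\equiv0$. By (2),
$$-\hat\theta_{\le t}=(\partial_t\Psi_t)\hat\theta_{\le t+1}+\partial_tf_t.\tag5$$

Put $\rho_t=\sqrt K s_t$ for $2\le t\le r$, and $\rho_{r+1}=0$. We require the following events:

- the conclusion of Lemma 4.1 for $f_t$, with $k=t$ and $\rho=3\rho_{t+1}$, for each $t<r$;
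- the conclusion of Lemma 4.2 for $\Psi_t$, for each $t\ge2$;
- the conclusion of Lemma 4.3 for $\Psi_1$;
- $\max_k\|A_k\|\le2$ and $|A_0|^2\ge D/(2d)\ge1/(8r)$.

The last item fails with negligible probability, and the total failure probability is at most $0.03<1/16$. Fix an outcome at which these events and (4) all hold.

*Step 3: eliminating rounds.* We claim that
$$|(I-Q_t)\hat\theta_{\le t}|\le\rho_t\qquad(2\le t\le r+1).\tag6$$
This holds for $t=r+1$. Suppose it holds at $t+1$, where $t\ge1$. Then $|f_t|\le3\rho_{t+1}\le3s_t$. By (4) and Lemma 4.1,
$$|\Psi_t\hat\theta_{\le t+1}|\lesssim rs_t,\qquad|\partial_tf_t|\lesssim r^3\Gamma_t\rho_{t+1}.\tag7$$
If $t\ge2$, then (1) and $b_{t+1}=3b_t+1$ give $\Gamma_t\rho_{t+1}\le\sqrt{2/K}\,s_t$. Multiply (5) by $I-Q_t$ and apply Lemma 4.2 with $x=\hat\theta_{\le t+1}$. This yields
$$|(I-Q_t)\hat\theta_{\le t}|\lesssim\omega rs_t+r^3s_t\lesssim r^3s_t .$$
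The implied constant depends on neither $t$ nor $C_1$. So (6) follows when $C_1$ is large.

*Step 4: the contradiction.* Now (7) holds at $t=1$. By (1), $\Gamma_0s_1\le\sqrt2K^{-2}$ and $\Gamma_1\rho_2\le\sqrt2K^{-3/2}$. Take the inner product of (5) with $\mu$ and apply Lemma 4.3:
$$|\langle A_0,\hat\theta_1\rangle|\lesssim\omega r\Gamma_0s_1+r^3\Gamma_1\rho_2\lesssim r^3K^{-3/2}.$$
On the other hand, (4) with $k=0$ gives
$$\langle A_0,\hat\theta_1\rangle\ge\hat\theta_0|A_0|^2-1400rs_0\ge\frac1{64r}-\frac{1400r}K.$$
These are incompatible for $K=C_1r^6$ with $C_1$ large. □

### 5.1. The likelihood of the transcript

Write $\nabla_k$ for the gradient in $G_k$, and $\nabla_{k,a}$ for the gradient in its $a$th row.

**Derivatives for one user.** Let $\phi$ be a function of one user's dataset with $|\phi|\le1$, and let $\bar\phi(G)$ be its mean under $P_G^m$. We claim that
$$|\nabla^j\bar\phi|^2\le j!\Big(\frac m{s_r^2}\Big)^j,\qquad|\nabla_k\bar\phi|^2\le\frac{mp_k}{s_k^2},\qquad|\nabla_k^2\bar\phi|^2\le\frac{2(m^2p_k^2+mp_k)}{s_k^4}.\tag8$$

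Given the projections $U_{k,l}$ of the $m$ samples, the rescaled data form a standard Gaussian vector shifted by a linear function $\mathcal LG$. The operator $\mathcal I=\mathcal L^*\mathcal L$ multiplies block $k$ on the left by $s_k^{-2}\sum_{l\le m}U_{k,l}$. Let $\mathrm{He}_j$ be the $j$th Hermite tensor of the Gaussian noise. For a symmetric $j$-tensor $V$,
$$\langle V,\nabla^j\bar\phi\rangle=\mathbb E\big[\phi\,\langle\mathcal L^{\otimes j}V,\mathrm{He}_j\rangle\big]\le\big(j!\,\langle V,\mathbb E[\mathcal I^{\otimes j}]V\rangle\big)^{1/2}.$$
Now (8) follows from $\|\mathcal I\|\le m/s_r^2$, from $\mathbb EU_{k,l}=p_kI$, from independence across samples, and from $U\otimes U\preceq U\otimes I$.

**Derivatives for one message.** Fix a dataset $z^\circ$. Call the law of the transcript when every user holds $z^\circ$ the *reference law*. For a fixed transcript, put $q_{0,i}=1$ and
$$q_{t,i}(G)=\mathbb E_{Z\sim P_G^m}\big[L_{t,i}(Z)/L_{t,i}(z^\circ)\big]\in[e^{-\varepsilon},e^\varepsilon].$$
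Given $G$, the density of $T_t$ with respect to the reference law is $\prod_iq_{t,i}$. Hence, given $(G,T_{t-1})$, the messages of round $t$ are independent. Their densities with respect to the probability measures $\mathcal R_{t,i}(\cdot\mid z^\circ,T_{t-1})$ are $\pi_{t,i}=q_{t,i}/q_{t-1,i}$.

By privacy, $q_{t,i}=1+(e^\varepsilon-1)\bar\phi$ for some $|\phi|\le1$. So (8) gives, for $\pi=\pi_{t,i}$ and $1\le j\le4$,
$$\begin{gathered}|\nabla^j\pi|+|\nabla^j\log\pi|\le\varepsilon\Lambda^{O(1)},\\ |\nabla_k\log\pi|^2\lesssim\frac{\varepsilon^2mp_k}{s_k^2},\qquad|\nabla^2_k\log\pi|^2\lesssim\frac{\varepsilon^2(m^2p_k^2+mp_k)}{s_k^4}.\end{gathered}\tag9$$

**The row-averaged Hessian.** Define the symmetric $d_k\times d_k$ matrices
$$h^k_{\tau,i}=-\frac1D\sum_{a=1}^D\nabla^2_{k,a}\log\pi_{\tau,i},\qquad H_{k,t}=\sum_{\tau\le t}\sum_{i=1}^nh^k_{\tau,i}.$$
Then $|h^k_{\tau,i}|\le|\nabla_k^2\log\pi_{\tau,i}|/\sqrt D$. Let $\mathbb E_\tau$ denote expectation given $(G,T_{\tau-1})$. Since $\pi_{\tau,i}$ integrates to one,
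$$\mathbb E_\tau h^k_{\tau,i}=\frac1D\,\mathbb E_\tau\big[(\nabla_k\log\pi_{\tau,i})^\top(\nabla_k\log\pi_{\tau,i})\big]\succeq0.\tag{10}$$

By (9), the sum of these conditional means has trace $\lesssim r\omega^2\Gamma_k^2$. The centered terms are pairwise orthogonal in $L^2$, so their sum has mean squared norm
$$\lesssim r\omega^2N(m^2p_k^2+mp_k)/s_k^4\lesssim r\omega^2\Gamma_k^4,$$
where we used $N\ge1$ and $Nmp_k\ge1$. Therefore
$$(\mathbb E|H_{k,t}|^2)^{1/2}\lesssim r^2\Gamma_k^2.\tag{11}$$

**Lemma 5.1 (A van Trees inequality).** *Let $f$ and $w$ be tame functions of $(G,T_t)$, with $D$ and $d_k$ rows respectively and the same number of columns. If $w$ vanishes outside $\mathcal C$, then*
$$\mathbb E\langle\partial_kf,w\rangle\le\omega\,\big(\mathbb E[|f|^2\mathbb 1\{w\ne0\}]\big)^{1/2}\big(\mathbb E\langle w,(I+H_{k,t})w\rangle+\mathrm{negl}\big)^{1/2}.$$

*Proof.* Consider a smooth positive density $e^{-V}$ and a compactly supported Lipschitz vector field $u$. Put $\xi=\langle\nabla V,u\rangle-\operatorname{div}u$. For locally Lipschitz $g$, integration by parts gives
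$$\mathbb E[g\xi]=\mathbb E\langle\nabla g,u\rangle,\qquad\mathbb E\xi^2=\mathbb E\langle u,\nabla^2V\,u\rangle+\mathbb E\operatorname{tr}\big((\nabla u)^2\big).\tag{12}$$
For smooth $u$, the second identity follows by taking $g=\xi$ and integrating by parts once more. It extends to Lipschitz $u$ by mollification. Note also that $\xi=0$ almost everywhere on $\{u=0\}$.

Condition on $T_t$. The posterior of $G$ has $V=|G|^2/2-\sum_i\log q_{t,i}+\text{const}$, so $\sum_a\nabla^2_{k,a}V=D(I+H_{k,t})$. Apply (12) in the variables of row $a$ of $G_k$, with $u$ the $c$th column of $w$ and $g=f_{a,c}$. Summing over $a$ and $c$, and averaging over $T_t$, gives a matrix $\xi$ with
$$\mathbb E\langle\partial_kf,w\rangle=\frac{\sqrt d}D\,\mathbb E\langle f,\xi\rangle,\qquad\mathbb E|\xi|^2\le D\,\mathbb E\langle w,(I+H_{k,t})w\rangle+\mathbb E|\nabla w|^2 .$$
Cauchy–Schwarz finishes the proof, since $\mathbb E|\nabla w|^2/D$ is negligible. □

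### 5.2. Proofs of the three lemmas

**Proof of Lemma 4.1:** Let $u=\partial_kf$ and
$$w=\chi\cdot\min\{1,(2-|f|/\rho)_+\}\cdot\frac u{\sqrt{|u|^2+\rho^2}}.$$
Then $w$ is tame, $|w|\le1$, and $|f|\le2\rho$ wherever $w\ne0$. We always have $\langle u,w\rangle\ge0$. When $\chi=1$ and $|f|\le\rho$, we have $\langle u,w\rangle\ge|u|-\rho$. Lemma 5.1 and (11) give
$$\mathbb E\big[|u|\,\mathbb 1\{\chi=1,\ |f|\le\rho\}\big]\lesssim\omega r\Gamma_k\rho .$$
The claim follows from Markov's inequality. □

**Proof of Lemma 4.2:** *The matrix $Q_t$.* Write $h_{\tau,i}=h^t_{\tau,i}$ and define
$$M=\sum_{\tau\le t}\sum_i\big(\mathbb E_\tau h_{\tau,i}+\Lambda\,\mathbb E_\tau h_{\tau,i}^2\big),\qquad\Pi=(I+M)^{-1},\qquad Q_t=I-\Pi .$$
By (10), $M\succeq0$. It depends only on $(G,T_{t-1})$, because the messages of round $t$ have been integrated out.

By (9), $h_{\tau,i}$ and its first two derivatives have norm at most $\varepsilon\Lambda^{O(1)}/\sqrt D$. Using (10) for the first term, each summand of $M$ and its first two derivatives have norm at most $\varepsilon^2\Lambda^{O(1)}/D$. There are at most $rn$ summands and $n\varepsilon^2/D=\omega^2N$, so $M$ is twice tame. The same holds for $Q_t$, since $|Q_t|\le|M|$, $\|\Pi\|\le1$, and each partial derivative satisfies $\Pi'=-\Pi M'\Pi$.

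*Comparing $H_{t,t}$ with $M$.* Fix $\tau\le t$ and condition on $(G,T_{\tau-1})$. Put
$$S=\Big(I+\Lambda\sum_i\mathbb E_\tau h_{\tau,i}^2\Big)^{-1/2},\qquad X_i=S(h_{\tau,i}-\mathbb E_\tau h_{\tau,i})S .$$
These matrices are independent and centered. They satisfy $\|X_i\|\le\mathrm{negl}\le1/\Lambda$ and
$$\sum_i\mathbb E_\tau X_i^2\preceq S\Big(\sum_i\mathbb E_\tau h_{\tau,i}^2\Big)S\preceq I/\Lambda.$$
By Theorem 2.2, $\sum_iX_i\preceq I/r$ except with probability $d\exp(-3\Lambda/(8r^2))\le\mathrm{negl}$. Conjugate by $S^{-1}$ and sum over $\tau$. Except with negligible probability,
$$I+H_{t,t}\preceq2(I+M).\tag{13}$$

*Testing against the violation.* Put
$$\Delta=\partial_t\Psi,\qquad\Phi=\Delta^\top\Pi\Delta-2\omega^2\Psi^\top\Psi,\qquad X=\chi\,\Phi_+,$$
where $\Phi_+$ is the positive part of the symmetric matrix $\Phi$. Taking the positive part is the Euclidean projection onto a convex cone, so it does not increase the norm of $\Phi$ or of any partial derivative. Hence $X$ is tame.

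Apply Lemma 5.1 with $f=\Psi X$ and $w=\Pi\Delta X$. Let
$$a=\mathbb E\langle\Delta X,\Pi\Delta X\rangle=\mathbb E\langle w,(I+M)w\rangle,\qquad b=\mathbb E|\Psi X|^2 .$$
By (3), $\mathbb E\langle\partial_tf,w\rangle\ge a-\mathrm{negl}$. By (13), $\mathbb E\langle w,(I+H_{t,t})w\rangle\le2a+\mathrm{negl}$, where the event on which (13) fails is handled by (11) and Cauchy–Schwarz. Thus
$$a\le\omega\sqrt{b\,(2a+\mathrm{negl})}+\mathrm{negl}\le\omega^2b+a/2+\mathrm{negl}.$$
Consequently
$$\mathbb E\big[\chi^2\operatorname{tr}\Phi_+^3\big]=\mathbb E\operatorname{tr}(X^\top\Phi X)=a-2\omega^2b\le\mathrm{negl}.$$

By Markov's inequality, $\lambda_{\max}(\Phi)\le\mathrm{negl}$ except with negligible probability. Since $\Pi^2\preceq\Pi$, on this event $|\Pi\Delta x|^2\le2\omega^2|\Psi x|^2+\mathrm{negl}$ for all $|x|\le1$. □

**Proof of Lemma 4.3:** We first show that the information about $A_1\mu$ in round one is governed by $\Gamma_0$, although users observe $A_1$ much more accurately than $A_0$:
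$$\mathbb E\big[\chi^2\mu^\top H_{1,1}\mu\big]\lesssim\Gamma_0^2.\tag{14}$$

Fix $i$ and a transcript, and let $q=q_{1,i}$. Write $g=G_0\in\mathbb R^D$, and let $G'$ consist of the last $D$ columns of $G_1$, with rows $G'_a$. Put $u=\nabla_gq$ and $u^{(a)}=\nabla_{G'_a}q$. Mixed partial derivatives commute, so $\operatorname{div}_gu^{(a)}=\operatorname{div}_{G'_a}u$. Therefore
$$\begin{aligned}\sqrt d\,\big((\nabla_1q)\mu\big)_a=\langle g,u^{(a)}\rangle={}&\big[\langle g,u^{(a)}\rangle-\operatorname{div}_gu^{(a)}\big]\\&-\big[\langle G'_a,u\rangle-\operatorname{div}_{G'_a}u\big]+(G'u)_a .\end{aligned}$$
Apply (12) to the two brackets under the Gaussian prior, where it holds for bounded smooth fields with bounded derivatives. Sum over $a$, and use (8) and $\mathbb E\|G'\|^2\lesssim D$:
$$\begin{aligned}d\,\mathbb E_G|(\nabla_1q)\mu|^2&\lesssim D\sup|u|^2+\sup|\nabla q|^2+\sup|\nabla^2q|^2\\&\lesssim D\varepsilon^2mp_0/s_0^2+\varepsilon^2\Lambda^{O(1)}.\end{aligned}$$

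Both $\chi$ and $\mu$ depend only on $G$. By (10) and $q\ge1/e$, the left side of (14) is at most $\frac eD\sum_i\mathbb E|(\nabla_1q_{1,i})\mu|^2$, where now the transcript has the reference law and is independent of $G$. This sum is $\lesssim Nmp_0/s_0^2+\mathrm{negl}$, which proves (14).

To make the bound uniform in $x$, define
$$v=(\partial_1\Psi)^\top\mu,\qquad\Sigma=\Psi^\top\Psi+s_1^2I,\qquad y=v^\top\Sigma^{-1}v,\qquad X=\frac{\Sigma^{-1}v}{\sqrt{1+y}}.$$
The vector $\mu$ is tame and $\|\Sigma^{-1}\|\le s_1^{-2}$, so $X$ is tame. Also $|\Psi X|^2\le X^\top\Sigma X\le1$. Apply Lemma 5.1 with $f=\Psi X$ and $w=\chi\mu$. By (3) and (14),
$$\mathbb E\big[\chi\,y/\sqrt{1+y}\big]\lesssim\omega\Gamma_0 .$$
Hence $\sqrt y\lesssim\omega\Gamma_0$ with probability at least $0.99-\mathrm{negl}$. Finally, for every $|x|\le1$,
$$|\langle v,x\rangle|\le\sqrt y\,(x^\top\Sigma x)^{1/2}\le\sqrt y\,(|\Psi x|+s_1).\qquad\square$$

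## 6. User-level LDP SCO with few rounds: upper bound

The algorithm combines known ideas. It uses localization (Feldman et al., 2020) and the concentration of regularized empirical minimizers, which Ghazi et al. (2023) exploit in the central user-level model. Its doubly exponential schedule is of the kind used for batched bandits (Perchet et al., 2016).

The mean estimator of Bassily and Sun has two stages, so we need a one-round replacement. Its proof is in Appendix A.

**Lemma 6.1.** *Let $X_1,\dots,X_k\in\Theta$ be i.i.d. with mean $u$. Let $\zeta\le1/(8k)$ and $v\ge\zeta$ be known, with $\Pr(|X_1-u|>v)\le\zeta^8$. Put $\iota=\log(1/\zeta)$. If $k\varepsilon^2\ge Cd\iota^2$, a one-round $\varepsilon$-LDP protocol with one-bit messages returns $\hat u\in\Theta$ with*
$$\mathbb E|\hat u-u|^2\lesssim\frac{v^2d\iota^3}{k\varepsilon^2}+\zeta .$$

**Algorithm 1: Localization in $r$ rounds**

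1. Set $\nu=\max\{\tilde\eta^{1-2^{-r}},m^{-1/2}\}$, $R_t=\tilde\eta^{(2^t-1)/2^r}$ and $\lambda_t=\nu/R_{t-1}^2$. Start at $x_0=0$.
2. In round $t=1,\dots,r$, take $\lfloor n/r\rfloor$ fresh users. Each computes
$$X_i=\arg\min_{\theta\in\Theta}\ \frac1m\sum_{j=1}^m\ell(\theta,Z_{i,j})+\frac{\lambda_t}2|\theta-x_{t-1}|^2 .$$
Let $x_t$ be the estimate of their mean from Lemma 6.1. Use $\zeta=(8nm)^{-2}$ and $v=C_2\sqrt\iota/(\lambda_t\sqrt m)$, for a large constant $C_2$.
3. Return $x_r$.

**Proof of Theorem 3.2:** Each user speaks at most once, so the protocol is $\varepsilon$-LDP. We may assume $\tilde\eta\le1$, since otherwise the bound is trivial.

Let $u_t$ be the mean of $X_i$ in round $t$, given the past, and let $u_0$ minimize $F$. By strong convexity, replacing one sample moves $X_i$ by at most $2/(\lambda_tm)$. The Efron–Stein inequality bounds the conditional mean of $|X_i-u_t|^2$ by $2/(\lambda_t^2m)$. McDiarmid's inequality then gives the tail bound required by Lemma 6.1. Also $v\ge\zeta$, because $\lambda_t\le nm$.

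For large $C$, the lemma gives
$$\mathbb E|x_t-u_t|^2\le\frac{\tilde\eta^2}{2\lambda_t^2}+\frac{\tilde\eta^2}2\le R_t^2,$$
since $\tilde\eta/\lambda_t\le\tilde\eta^{2^{-r}}R_{t-1}^2=R_t$ and $\tilde\eta\le R_t$. We also have $|x_0-u_0|\le R_0=1$.

The same stability bounds the expected generalization gap of $X_i$ by $2/(\lambda_tm)$ (Shalev-Shwartz et al., 2009). Compare $X_i$ with $u_{t-1}$ in the regularized objective and apply Jensen's inequality:
$$F(u_t)\le F(u_{t-1})+\frac{\lambda_t}2|u_{t-1}-x_{t-1}|^2+\frac2{\lambda_tm}.$$
The second term has mean at most $\nu/2$. The third is at most $2\nu$, because $\lambda_t\ge\nu\ge m^{-1/2}$. Summing over $t$ and adding $\mathbb E|x_r-u_r|\le R_r\le\nu$ bounds the excess risk by $4r\nu$. □

## A. Proof of Lemma 6.1

We use a random rotation, as Bassily and Sun (2023) do, followed by periodic queries at all scales in the spirit of Joseph et al. (2019).

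**Rotation.** Let $O$ be a public, uniformly random orthogonal matrix. Put $h=C_3v\sqrt{\iota/d}$ for a large constant $C_3$. Concentration on the sphere gives $\Pr(\|O(X_1-u)\|_\infty>h)\le2\zeta^8$. By Markov's inequality, except with probability $\zeta$ over $O$, the conditional probability of this event is at most $\zeta^4$. Fix such an $O$ and work in the rotated coordinates.

**Messages.** Let $P_l=16h\,2^l$ for $0\le l\le l^*$, where $l^*$ is the first index with $P_{l^*}\ge8$. Since $h\ge\zeta^{3/2}$, we have $l^*=O(\iota)$. For $c\in\{0,\frac12\}$, let $\psi_{l,c}(x)$ be the fractional part of $x/P_l+c$.

Divide the users evenly among the triples $(j,l,c)$ with $j\in[d]$. Each user draws a bit with mean $\psi_{l,c}(X_i(j))$ and sends it by $\varepsilon$-randomized response. By Hoeffding's inequality and a union bound, except with probability $\zeta$, the server estimates every $\mathbb E\psi_{l,c}(X_1(j))$ to within
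$$a=C_4\,\iota\sqrt{d/(k\varepsilon^2)}\in[\zeta^2,1/32].$$

**Decoding.** For coordinate $j$, start with $x=0$ and process $l=l^*,\dots,0$. We maintain $|x-u_j|\le P_l/8$ at the start of step $l$.

Choose $c$ with $\psi_{l,c}(x)\in[\frac14,\frac34]$. Then $\psi_{l,c}$ is affine with slope $1/P_l$ on $(x-P_l/4,x+P_l/4)$, an interval that contains $[u_j-h,u_j+h]$. Hence
$$\big|x+P_l\big(\mathbb E\psi_{l,c}(X_1(j))-\psi_{l,c}(x)\big)-u_j\big|\le\zeta^4(2P_l+2)\le\zeta^2P_l .$$
Update $x$ by this formula, with the estimate in place of the expectation. The new error is at most $2aP_l\le P_l/16$, so the invariant is preserved.

After step $0$, every coordinate has error at most $32ah$. The total squared error is therefore $\lesssim v^2d\iota^3/(k\varepsilon^2)$. Rotate back and project onto $\Theta$. The two failure events add $O(\zeta)$ to the mean squared error. □
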